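# The Exact Error Threshold for Learning Automata of Small Cover Time under Oblivious Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Ron and Rubinfeld showed that an automaton of small cover time can be learned exactly from a single walk when every output is flipped independently with a fixed probability below 1/2. We determine how far this result extends to *oblivious* errors: an arbitrary pattern, fixed before the walk, that corrupts at most $\beta T+B$ of the first $T$ outputs for every $T$, where $B$ is a known slack.

For strongly connected aperiodic automata with at most $n$ states, the threshold is exactly
$$\beta=\frac{1}{2(\lfloor\log_2 n\rfloor+1)}.$$
At this rate no learner can guarantee success with probability above 1/2, whatever its running time, even on permutation automata of nearly linear cover time. Below it we give a learner whose running time is polynomial in the cover time, the slack, and the inverse distance to the threshold.

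We also find the exact threshold for every known period, and for environments in which every edge has a reverse edge. In the latter case it depends only on the alphabet size, once $n$ is at least twice that size. Finally, for aperiodic automata and every fixed $0<\beta<1/2$, we show that a polynomial list containing a correct hypothesis can be found, and that a list of size $n^{\Omega(1)}$ is necessary.

## 1 Introduction

This paper concerns a robot that must learn a deterministic finite automaton by walking on it, with no reset, no teacher, and a sensor that is sometimes wrong. Ron and Rubinfeld [16] proved that the robot can learn exactly, in time polynomial in the cover time, if each observation is flipped independently with the same probability $\eta<1/2$. Dean et al. [6], who assume a distinguishing sequence, and Freund et al. [8] let the probability depend on the state. In all three works the noise has no memory and does not vary with time.

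Sensors may also fail in bursts, or in step with some outside process. We therefore ask what remains of the theorem when the errors form an arbitrary sequence of density $\beta$, fixed before the walk begins.

With a reset, every $\beta<1/2$ can still be tolerated (Section 6). Without a reset there is one evident obstacle. On a directed cycle of length $n$ the robot cannot choose when it visits a state, so one error in every $2n$ steps can hide that state's output. One might expect the obstacle to disappear for *aperiodic* automata, where the robot can be at any state at any sufficiently late time.

We show that it does not disappear, and we measure it exactly. Write $\kappa(x)=\lfloor\log_2x\rfloor+1$. All automata below are strongly connected and have at most $n$ states, and the learner is told the class.

| Class | Threshold error rate |
|---|---|
| binary, aperiodic | $1/(2\kappa(n))$ |
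| binary, period $d$ | $1/(2d\,\kappa(n/d))$ |
| $\Delta\le n/2$ letters, every edge has a reverse edge | $1/(4\kappa(\Delta))$ |

At the stated rate, learning is impossible in the information theoretic sense, on targets of cover time $O(n\log^2n)$ (Theorem 1). Below that rate, it takes time polynomial in the cover time (Theorem 5). The last row covers the undirected environments discussed in [16]. When their degree is bounded they tolerate a constant error rate, whereas binary permutation automata do not.

The lower bound shows that both assumptions on the noise in [16] matter. Learning aperiodic automata becomes impossible at average rate $1/(2\kappa(n))$ if the errors are independent but their rate varies with time. It also becomes impossible if they have exactly this rate at every step but are dependent.

Above the threshold, the obstacle is ambiguity among polynomially many hypotheses. For aperiodic targets and every fixed $0<\beta<1/2$, a list containing a correct hypothesis can be found in polynomial time (Theorem 4). Such a list needs $n^{H_2(\beta)-o(1)}$ members, where $H_2$ is the binary entropy (Theorem 2).

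The lower bound rests on the fact that the product of two aperiodic automata may be periodic. We construct two automata whose outputs differ exactly at every $k$th step, whatever the robot does, although neither automaton can tell the time. They have $2^{k-1}$ states each. We then prove that this exponential cost is unavoidable (Theorem 3), which is why the construction is optimal.

For the matching algorithm we cannot estimate a noise rate and compare frequencies with it, as is done in [16]. Instead the robot *guesses* closed walks at its current state. A correct guess lets it wait, and hence repeat an experiment at random times. Most guesses may be wrong, and the robot cannot recognize the correct ones. We arrange the noise-free algorithm of [16] so that false data never undo progress. A final tournament selects one of the resulting hypotheses.

We make no attempt to optimize the polynomials, and we do not treat errors that depend on the robot's moves.

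### Other Related Work

Observation tables, and learning from strings that reach every state, are due to Angluin [1, 2]. Rivest and Schapire [14] replaced resets by homing sequences. Ron and Rubinfeld [16] used random walks to find the rows of the table and to improve a candidate homing sequence. Section 5.2 uses all of these ideas.

Incorrect answers to membership queries have been studied when the errors are malicious [3] and when they are random and persistent [15]. There are also recent practical studies [7, 10]. These works rely on queries from the start state, and hence on a reset. We know of no earlier threshold for worst-case errors along a single walk.

Oblivious errors are a standard model in coding theory [9, 11]. The idea of randomizing positions so that fixed errors look random appears in Lipton [12]. Our difficulty is that the robot must do this using only the moves of an unknown automaton. Park and Sahai [13] showed that periodicity also governs state estimation in known linear systems with erased observations. The doubling argument in Lemma 4.1 resembles the counting argument for pseudo-cubes in multiclass learning [5].

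## 2 Preliminaries

### 2.1 Basic Definitions

An automaton $M=(Q,\tau,q_0,\gamma)$ has input alphabet $\Sigma=\{0,\dots,\Delta-1\}$, where $\Delta\ge2$, and output function $\gamma:Q\to\{0,1\}$. We write $qw$ for $\tau(q,w)$ and $\lambda$ for the empty string. The *trace* $q\langle w\rangle$ is the sequence of $|w|+1$ outputs along the walk $w$ from $q$.

A string $w$ *separates* two states $x,y$, possibly of different automata, if $xw$ and $yw$ have different outputs. States that no string separates are *equivalent*. A *quotient* of $M$ is the image of $M$ under a map of states that preserves transitions and outputs. Each state is equivalent to its image.

The *cover time* of $M$ is the least $C$ such that, from every state, a uniformly random string of length $C$ visits all states with probability at least 1/2. A finite cover time implies strong connectivity.

The *period* $K$ of a strongly connected directed graph is the greatest common divisor of the lengths of its closed walks. The graph is *aperiodic* if $K=1$. Its vertices split into *cyclic classes* $V_j$, $j\in\mathbb Z_K$, such that all edges from $V_j$ lead to $V_{j+1}$. We use the following form of the Wielandt–Schwarz bound (see [4, Chapter 3]).

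**Fact 2.1.** *Suppose the graph has $N$ vertices, $x\in V_i$ and $y\in V_j$. If $\ell\ge N^2$ and $\ell\equiv j-i\pmod K$, then there is a walk of length exactly $\ell$ from $x$ to $y$.*

In a known graph such a walk can be found by dynamic programming.

We consider two classes of strongly connected automata with at most $n$ states. Their members need not be minimal.

- $\mathcal A(n,d)$, for $1\le d\le n$, consists of those with two letters and period $d$.
- $\mathcal T(n,\Delta)$ consists of those with $\Delta$ letters in which, for every edge from $q$ to $q'$, there is an edge from $q'$ to $q$. The labels are arbitrary. These automata have period 1 or 2.

### 2.2 The Learning Model

An *error pattern* is a sequence $e_0,e_1,\dots$ of bits. At time $t$ the learner is at a state $q_t$, observes $\gamma(q_t)\oplus e_t$, and chooses the next letter. The pattern is *$(\beta,B)$-bounded* if
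$$\sum_{t<T}e_t\le\beta T+B\qquad\text{for every }T.$$
The pattern may depend on the target and on the learning algorithm, but not on the algorithm's coins.

A *hypothesis* is an automaton with a designated state. As in [16], it is *correct* if that state is equivalent to the state of the target at which the learner halts. The learner is given the class, $\beta$, $B$, a confidence parameter $\delta$, and an upper bound $C\ge1$ on the cover time. Since the target has at most $C+1$ states, the learner may assume $n\le C+1$.

## 3 The Lower Bound

In this section we construct two automata whose outputs differ at a sparse set of times over which the learner has no control.

### 3.1 The Automata

Fix $d,k\ge1$. Index the coordinates of $\mathbb F_2^k$ by $\mathbb Z_k$, let $\varepsilon_j$ be the $j$th unit vector, and define $\mathrm{rot}(x)_j=x_{j+1}$. Assign to every letter $\sigma$ a vector $v_\sigma$ of even weight. On the states $(i,x)\in\mathbb Z_d\times\mathbb F_2^k$ define
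$$(i,x)\sigma=\begin{cases}(i+1,\;x+v_\sigma)&\text{if }i\ne d-1,\\(0,\;\mathrm{rot}(x)+v_\sigma)&\text{if }i=d-1.\end{cases}$$
The output of $(i,x)$ is $x_0$ if $i=0$, and 0 otherwise. We call $i$ the *layer* of the state.

Transitions preserve the parity of the weight of $x$. The states therefore form two automata, $M_{\rm even}$ and $M_{\rm odd}$, with $d2^{k-1}$ states each. In both, every letter permutes the states.

**Lemma 3.1.** *Execute any string from both $(0,x)$ and $(0,x+z)$. At time $t$ the two outputs differ by $z_{(t/d)\bmod k}$ if $d$ divides $t$, and they agree otherwise. If $z\neq0$, the two current states are inequivalent at all times.*

**Proof:** The vectors $v_\sigma$ cancel in the difference of the two states. That difference is rotated once every $d$ steps, which gives the first claim. If $z\ne0$, the outputs differ at infinitely many times, which gives the second. ∎

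We use two choices of the parameters.

*For $\mathcal A(n,d)$*, take $k=\kappa(n/d)$, $v_0=0$ and $v_1=\varepsilon_0+\varepsilon_1$. (For $k=1$ this makes $v_1=0$.) Each automaton has at most $n$ states.

The vectors $\mathrm{rot}^j(v_1)$, $0\le j\le k-2$, form a basis of the even-weight subspace. Consider a random walk of length $d(k-1)$ from layer 0, and condition on all letters except those read in layer $d-1$. The remaining $k-1$ letters add a uniformly random combination of this basis. Hence the final state is uniform in layer 0 of its automaton. Further steps preserve uniformity within a layer.

It follows that from any state, and at any time $t\ge dk$, the random walk is uniform in its current layer. Both automata are therefore strongly connected and have period $d$. Moreover, any given state is visited within $d(k+1)$ steps with probability at least $2^{1-k}$. A union bound shows that the cover time is at most
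$$d(k+1)\lceil2^{k-1}\ln(2n)\rceil=O(n\log^2n).$$

*For $\mathcal T(n,\Delta)$ with $n\ge2\Delta$*, take $d=2$ and $k=\kappa(\Delta)$. Since $2^{k-1}\le\Delta$, we can let the $v_\sigma$ include all even-weight vectors. Each automaton has $2^k\le2\Delta$ states, and every state has an edge to every state of the other layer. Both automata thus belong to $\mathcal T(n,\Delta)$ and have cover time $O(\Delta\log\Delta)$. When $\Delta$ is a power of two, the underlying graph is the undirected graph $K_{\Delta,\Delta}$.

### 3.2 The Error Patterns

Start $M_{\rm even}$ at $(0,0)$ and $M_{\rm odd}$ at $(0,\varepsilon_0)$. By Lemma 3.1, their outputs differ exactly at the multiples of $dk$. For $\varphi\in\mathbb Z_{2dk}$, let $e^\varphi$ be the pattern with errors at the times $t\equiv\varphi\pmod{2dk}$. It is $(1/(2dk),1)$-bounded.

The target $M_{\rm even}$ with pattern $e^0$ and the target $M_{\rm odd}$ with pattern $e^{dk}$ produce identical observations on every input. For each outcome of its coins, the learner therefore takes the same walk and returns the same hypothesis in both cases. The two final states are inequivalent, so the two success probabilities sum to at most 1.

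The argument also applies to two kinds of random noise.

First, let the errors be independent, with rate 1/2 at the multiples of $dk$ and rate 0 elsewhere. The random pattern $e$ has the same law as $e\oplus e^0\oplus e^{dk}$. Use the former with $M_{\rm even}$ and the latter with $M_{\rm odd}$. The observations again coincide.

Second, let $d=1$ and use $e^\varphi$ with $\varphi$ uniform in $\mathbb Z_{2k}$. This noise is stationary, and each observation is wrong with probability exactly $1/(2k)$. Choose the start vector $x$ uniformly in $\mathbb F_2^k$, independently of $\varphi$. The involution
$$(x,\varphi)\mapsto(x+\varepsilon_{\varphi\bmod k},\ \varphi+k)$$
pairs up cases with identical observations and inequivalent states. The success probability averaged over $x$ is thus at most 1/2, and so it is at most 1/2 for some $x$.

This establishes the following.

**Theorem 1.** *Let $G=d\,\kappa(n/d)$ for the class $\mathcal A(n,d)$, and let $G=2\kappa(\Delta)$ for the class $\mathcal T(n,\Delta)$ with $n\ge2\Delta$. Consider any one of the following kinds of errors:*

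1. *a worst-case $(1/(2G),1)$-bounded pattern;*
2. *independent errors of rate 1/2 at every $G$th step and rate 0 at all other steps;*
3. *for $\mathcal A(n,1)$, the stationary noise above, which has rate $1/(2G)$ at every step.*

*Every learner, whatever its running time, succeeds with probability at most 1/2 on some permutation automaton in the class that has cover time $O(n\log^2n)$.*

### 3.3 Constant Error Rates

At a constant rate, many targets can be confused at once. Take the automata for $\mathcal A(n,1)$ and fix $0<\beta<1/2$. For each $z\in\mathbb F_2^k$ of weight at most $\beta k$, start at $(0,z)$ and use the pattern $e_t=z_{t\bmod k}$, which is $(\beta,k)$-bounded.

By Lemma 3.1, the observations are always those of the error-free walk from $(0,0)$, and distinct vectors $z$ give inequivalent current states. Each hypothesis is therefore correct for at most one $z$. Since $2^k>n$, the number of such vectors is
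$$\sum_{i\le\beta k}\binom ki\ge n^{H_2(\beta)-o(1)}.$$
Averaging over $z$ gives the next theorem.

**Theorem 2.** *Fix $0<\beta<1/2$. Suppose a learner outputs at most $\ell$ hypotheses, and one of them is correct with probability at least 1/2, for every target in $\mathcal A(n,1)$ and every $(\beta,\kappa(n))$-bounded pattern. Then $\ell\ge n^{H_2(\beta)-o(1)}$. This holds already for targets of cover time $O(n\log^2n)$.*

## 4 How Rarely Two Automata Can Disagree

In this section we prove that no pair of automata disagrees persistently at a sparser set of times than the pairs of Section 3.

Let $A$ and $A'$ be strongly connected automata over the same alphabet, with state sets regarded as disjoint. Their *product* has an edge labeled $\sigma$ from $(x,y)$ to $(x\sigma,y\sigma)$. A *terminal component* is a strongly connected component of the product that no edge leaves.

Let $\Gamma$ be a terminal component, with period $K$ and cyclic classes $\Gamma_j$. Define
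$$D=\{j\in\mathbb Z_K:\ \Gamma_j\text{ contains a pair with different outputs}\}.$$
If $D$ is empty, every pair in $\Gamma$ consists of equivalent states. Assume for the rest of this section that $D$ is nonempty. As $\Gamma$ is terminal and strongly connected, for every $(x,y)\in\Gamma_j$ we have
$$\{|w|\bmod K:\ w\text{ separates }x\text{ from }y\}=D-j.\tag{1}$$

The idea is that a state of an aperiodic automaton occurs in *every* class $\Gamma_j$. For each $j$ it therefore has a partner that behaves identically except on lengths in $D-j$. If $D$ is sparse, many such changes can be made independently, and each doubles the number of states.

More formally, suppose the periods of $A$ and $A'$ both divide $d$. Let $X$ be the set of states, of either automaton, that occur in pairs of $\Gamma_0$.

**Lemma 4.1.** *Let $m\ge1$ satisfy $(m-1)|D|<K/d$. Then $X$ contains $2^m$ pairwise inequivalent states, half of them in $A$. Furthermore, there is a set $W\subseteq\mathbb Z_K$ with $|W|\le m|D|$ such that every string separating two of these states has its length modulo $K$ in $W$.*

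**Proof:** Let $d\mathbb Z_K$ be the subgroup generated by $d$. It has at least $K/d$ elements.

Fix $x\in X$ and $j\in d\mathbb Z_K$. There are arbitrarily large multiples of $d$ congruent to $j$ modulo $K$. By Fact 2.1, some string of such a length leads from $x$ to itself. Apply it to a pair of $\Gamma_0$ containing $x$. The result is a pair of $\Gamma_j$ containing $x$, and we call its other member $\phi_j(x)$. The same argument, applied to $\phi_j(x)$ and $-j$, shows that $\phi_j(x)\in X$.

Thus $\phi_j$ maps $X$ to $X$ and switches between the two automata. By (1), the strings separating $x$ from $\phi_j(x)$ have exactly the residues $D-j$ as their lengths.

Fix $c\in D$. Choose $j_1,\dots,j_m\in d\mathbb Z_K$ in turn so that
$$c-j_i\notin\bigcup_{l<i}(D-j_l).\tag{2}$$
This is possible because the union has fewer than $K/d$ elements. Let $W=\bigcup_{i\le m}(D-j_i)$.

Fix a state of $X$. For $I\subseteq\{1,\dots,m\}$, let $x_I$ be obtained from this state by applying the maps $\phi_{j_i}$, $i\in I$, in *decreasing* order of $i$. None of these maps changes the output on a string whose length lies outside $W$. The parity of $|I|$ determines which automaton contains $x_I$. It remains to separate $x_I$ from $x_{I'}$ when $I\neq I'$.

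Let $i$ be the largest index on which the sets differ, say $i\in I$. After the larger indices are processed, both constructions are at the same state $y$. Some string $w$ with $|w|\equiv c-j_i$ separates $y$ from $\phi_{j_i}(y)$. By (2), no map with a smaller index changes the output on $w$. Hence $w$ separates $x_I$ from $x_{I'}$. ∎

We now apply the lemma to the two classes.

*Let $A,A'\in\mathcal A(n,d)$*, and put $k=\kappa(n/d)$. Closed walks in $\Gamma$ project to closed walks in $A$, so $d$ divides $K$. Consequently the states of $A$ in $X$ all lie in one cyclic class of $A$. Every state of $A$ occurs in $\Gamma$, so we may number the classes $\Gamma_j$ to make this a smallest cyclic class of $A$. It has at most $n/d<2^k$ states.

If $|D|/K<1/(dk)$, then Lemma 4.1 with $m=k+1$ places $2^k$ distinct states in that class. This is a contradiction.

*Let $A,A'\in\mathcal T(n,\Delta)$*, and put $d=2$ and $k=\kappa(\Delta)$. Suppose $|D|/K<1/(2k)$. Lemma 4.1 with $m=k$ gives $2^k>\Delta$ inequivalent states and a set $W$ with $|W|<K/2$.

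For each of these states $x$ there is a letter $\sigma$ such that the string $0\sigma$ leads from $x$ back to $x$. Two of the states share the same $\sigma$. If $w$ separates them, then so does $(0\sigma)^iw$ for every $i\geq0$. Hence $W$ contains a coset of $2\mathbb Z_K$, which has at least $K/2$ elements. This is again a contradiction.

**Theorem 3.** *Let $\Gamma$ be a terminal component of the product of $A$ and $A'$ with $D\ne\emptyset$. Then $|D|/K\ge1/G$, where $G=d\,\kappa(n/d)$ if $A,A'\in\mathcal A(n,d)$, and $G=2\kappa(\Delta)$ if $A,A'\in\mathcal T(n,\Delta)$.*

## 5 Learning a List of Hypotheses

In this section we find a polynomial list that contains a quotient of the target $M$. We assume that $M$ has at most $n$ states and cover time at most $C$, that its period divides a known integer $d$, and that
$$d\beta\le\tfrac12-\alpha\qquad\text{for a known }\alpha>0.$$

We need the following routine mixing estimate, proved in Appendix A. Let $\theta$ be the least multiple of $d$ that is at least $n^2\lceil3C\Delta n^2\ln(108C^3)\rceil$.

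**Lemma 5.1.** *Let $q$ be a state and $u$ a string. Suppose $t\ge\theta$ and $d$ divides $|u|+t$. A uniformly random string $g$ of length $t$ satisfies $qug=q$ with probability at least $1/(6C)$.*

### 5.1 Reading a Trace

Suppose the learner is at $q$ and wants the trace $q\langle u\rangle$. It guesses a string that returns to $q$ after $u$. It also guesses two closed walks at $q$, of lengths $\theta$ and $\theta+d$, with which to pass the time.

Every multiple of $d$ that is at least $\theta^2$ is a nonnegative integer combination of these two lengths. To see this, put $\theta'=\theta/d$ and write the multiple as $d(i\theta'+j)$ with $0\le j<\theta'$. Then $i\ge\theta'>j$, and the multiple equals $(i-j)\theta+j(\theta+d)$.

The procedure in Figure 1 will be called $R$ times in succession, beginning at time 0, on strings of length at most $U$. The values of $R$ and $U$ are set in Section 5.3. Let $p$ be the least multiple of $d$ that is at least $U+\theta$, and put
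$$m=\left\lceil\frac{8\ln(2U+2)}{\alpha^2}\right\rceil,\qquad J=\left\lceil\frac{4\theta^2+2p+4B}{\alpha}\right\rceil,\qquad L=dJ+2\theta^2+p.$$

> **Procedure Read$(u)$**
>
> 1. Choose independent uniform strings $a,b,g$ of lengths $\theta$, $\theta+d$ and $p-|u|$. To *wait* for $t$ steps means to execute a concatenation of copies of $a$ and $b$ of total length $t$.
> 2. Repeat $m$ times:
>    - (a) choose $j$ uniformly in $\{0,\dots,J-1\}$ and wait $\theta^2+dj$ steps;
>    - (b) execute $u$, recording the $|u|+1$ observations, and then execute $g$;
>    - (c) wait $\theta^2+d(J-j)$ steps.
> 3. Return the coordinatewise majority of the $m$ records.

*Figure 1: Procedure Read.*

Each call takes exactly $mL$ steps, so the time interval it occupies is fixed in advance. We say that a call is *quiet* if its interval contains at most $(1/2-\alpha/4)mJ$ errors.

**Lemma 5.2.** *At least $\alpha R/2$ of the calls are quiet. Conditioned on the past and on $u$, a quiet call that begins at $q$ returns $q\langle u\rangle$ with probability at least $1/(432C^3)$.*

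**Proof:** We have $L\le(1+\alpha/2)dJ$ and $B\le\alpha J/4$. The number of errors during all the calls is therefore at most
$$\beta RmL+B\le\left(\tfrac12-\tfrac\alpha2\right)RmJ.$$
So the fraction of calls that are not quiet is at most $(1-\alpha)/(1-\alpha/2)\le1-\alpha/2$.

Consider a quiet call. By Lemma 5.1, with probability at least $(6C)^{-3}$ we have $qa=qb=qug=q$. In that case every execution of $u$ starts at $q$.

Fix a coordinate of the record. In each repetition, the time at which it is observed is uniform among $J$ times in that repetition's interval. The $m$ corresponding error bits are independent, and their expected sum is at most $(1/2-\alpha/4)m$. By Hoeffding's inequality, their sum reaches $m/2$ with probability at most
$$\exp(-\alpha^2m/8)\le\frac1{2U+2}.$$
Hence, with probability at least 1/2, every coordinate is corrupted in fewer than half the records. This event depends only on the choices of $j$, so it is independent of $a,b,g$. ∎

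### 5.2 Learning from Traces That Are Mostly False

The algorithm in Figure 2 keeps a candidate homing sequence $h$ and a set $S$ of suffixes, as in [16]. In each round it packs the experiments for a whole observation table into one string, so that a single correct call to Read yields progress. No table entry is carried over to the next round. A false trace can only lengthen $h$, enlarge $S$, or add a wrong automaton to the list.

> **Algorithm List-Learn**
>
> Set $h\leftarrow\lambda$ and $S\leftarrow\{\lambda\}$. Perform $R$ rounds of the following.
>
> 1. Choose a uniform string $r$ of length $C\lceil\log_2(4n)\rceil$. Let $E$ be the set of *entries* $r'\sigma s$, where $r'$ is a prefix of $r$, $\sigma\in\Sigma\cup\{\lambda\}$, and $s\in S$.
> 2. For every $w\in E$, form $N=\lceil(2C+2)\ln(4n|E|)\rceil$ *blocks* $zhw$. Each $z$ is a fresh random string whose length is uniform in $\{0,\dots,C\}$. Let $u$ be the concatenation of all the blocks, and call Read$(u)$.
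> 3. Keep the blocks in which the reported trace of $h$ is the same as in the first block. If some entry has no kept block, end the round.
> 4. If two kept blocks of some entry $w$ report different final outputs, set $h\leftarrow hw$ for one such $w$ and end the round.
> 5. Let $T(w)$ be the common final output for $w$, and let $\mathrm{row}(v)=(T(vs))_{s\in S}$. If prefixes $r',r''$ of $r$ have equal rows but $T(r'\sigma s)\ne T(r''\sigma s)$ for some $\sigma\in\Sigma$ and $s\in S$, add one such $\sigma s$ to $S$ and end the round.
> 6. Let $M^T$ have states $\mathrm{row}(r')$, transitions from $\mathrm{row}(r')$ to $\mathrm{row}(r'\sigma)$ on $\sigma$, and outputs $T(r')$. If this defines an automaton with at most $n$ states, add it to the list.

*Figure 2: Algorithm List-Learn.*

Consider a round that begins at a state $q$. We call it *successful* if the following three conditions hold.

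- (i) From every state, $r$ visits all states.
- (ii) When $u$ is executed from $q$, for every state $x$ and entry $w$, some block of $w$ begins its copy of $h$ at $x$.
- (iii) Read returns $q\langle u\rangle$.

**Lemma 5.3.** *If at least $2n$ rounds are successful, then the list contains a quotient of $M$.*

**Proof:** Call $(\gamma(xs))_{s\in S}$ the *signature* of a state $x$. Let $\Phi$ be the number of distinct traces $x\langle h\rangle$ plus the number of distinct signatures. Then $2\le\Phi\le2n$. No round decreases $\Phi$, successful or not, because $h$ is only extended and $S$ only grows.

Consider a successful round, and let $x$ be the state at which the first block begins $h$. By (ii) and (iii), every entry has a kept block that begins $h$ at $x$. So the round passes Step 3.

If it ends in Step 4, then two states with the same trace on $h$ have different traces on $hw$. Thus $\Phi$ increases.

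Otherwise $T(w)=\gamma(xhw)$ for all $w\in E$, and $\mathrm{row}(v)$ is the signature of $xhv$. If the round ends in Step 5, then the new suffix separates two states with equal signatures. Again $\Phi$ increases.

Suppose the round reaches Step 6. By (i), every state has the form $xhr'$. Since Step 5 did not apply, any two states with equal signatures have successors with equal signatures under each letter. They also have equal outputs, as $\lambda\in S$. Mapping each state to its signature therefore exhibits $M^T$ as a quotient of $M$, and $M^T$ is added to the list.

Since $\Phi$ increases at most $2n-2$ times, some successful round reaches Step 6. ∎

### 5.3 Bounding the Error and the Running Time

Condition on the history before a quiet round. Condition (i) fails with probability at most $n2^{-\lceil\log_2(4n)\rceil}\le1/4$.

Each string $z$ is distributed as a uniformly chosen prefix of a random string of length $C$. It therefore leads from any given state to any given state with probability at least $1/(2C+2)$. So (ii) fails with probability at most
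$$n|E|\exp\left(-\frac N{2C+2}\right)\le\frac14.$$
By Lemma 5.2, the round is successful with conditional probability at least $1/(864C^3)$. Set
$$R=\left\lceil1728\,C^3\,\frac{4n+8\ln(2/\delta)}{\alpha}\right\rceil.$$
The number of successful rounds stochastically dominates a binomial variable of mean at least $4n+8\ln(2/\delta)$. By a Chernoff bound, it is below $2n$ with probability at most $\delta/2$.

In every execution, $|S|\le R+1$ and all members of $S$ have length at most $R$. Entries thus have length at most $\ell=|r|+R+1$, and
$$|h|\le R\ell,\qquad |E|\le(|r|+1)(\Delta+1)(R+1),\qquad |u|\le N|E|\,(C+(R+1)\ell).$$
These inequalities give a polynomial bound $U$ that can be computed in advance. There is no circularity, since $R$ does not depend on $U$.

**Theorem 4.** *Suppose $M$ has at most $n$ states, cover time at most $C$, and period dividing $d$. Suppose the error pattern is $(\beta,B)$-bounded with $d\beta\le1/2-\alpha$. With probability at least $1-\delta/2$, List-Learn outputs a list of at most $R$ automata that includes a quotient of $M$. Its running time is polynomial in $n$, $C$, $\Delta$, $d$, $B$, $1/\alpha$ and $\log(1/\delta)$.*

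Designating each state of each listed automaton in turn gives at most $nR$ hypotheses. If the list includes a quotient, one of these is correct.

## 6 Exact Learning below the Threshold

In this section we select a correct hypothesis from the list. The target belongs to $\mathcal A(n,d)$ or to $\mathcal T(n,\Delta)$, and in the second case we put $d=2$. Let $G$ be as in Theorem 3, and assume
$$G\beta\le\tfrac12-\alpha.$$
Since $d\le G$, Theorem 4 applies, and we begin by running List-Learn.

### 6.1 The Candidates

To use Theorem 3 we need candidates that belong to the class of the target.

For $\mathcal T(n,\Delta)$, we take every listed automaton that belongs to the class, with every choice of current state. This class is closed under quotients.

For $\mathcal A(n,d)$, a quotient may have a smaller period. For every listed automaton $A$ and state $s$, we therefore attach a counter of steps modulo $d$ and take the part reachable from $(s,0)$. We keep the result, with current state $(s,0)$, if it belongs to the class.

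Suppose $A$ is a quotient of $M$ under a map $\psi$, and $s$ is the image of the current state. Number the cyclic classes of $M$ so that the current state is in class 0. The new automaton is then the quotient of $M$ under $q\mapsto(\psi(q),\text{class of }q)$. It is strongly connected and has at most $n$ states. Its period divides $d$ because it is a quotient, and is a multiple of $d$ because of the counter. So it is kept.

In both cases, with probability at least $1-\delta/2$, some candidate is *true*: its current state is equivalent to that of $M$. From now on the learner updates the state of every candidate after each move, so a true candidate remains true.

### 6.2 The Tournament

Once a pair of candidates enters a terminal component, it stays there and passes through the cyclic classes on a fixed schedule. By Theorem 3, either the two candidates are equivalent, or the learner can make them disagree at a time chosen from a set of density at least $1/G$. The errors are too few to cover half of such a set. In Figure 3 all comparisons are spread over the same interval, so the pattern cannot concentrate on any one of them.

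> **Procedure Select**
>
> 1. For each pair of candidates in turn, take a shortest walk that brings the pair into a terminal component of its product. Let $t_1$ be the time at which this is finished.
> 2. Call a pair a *conflict* if its component has $D\neq\emptyset$. Number the classes of that component so that the pair is in $\Gamma_{t\bmod K}$ at each time $t\ge t_1$. Let $\nu$ be the number of conflicts. If $\nu=0$, go to Step 5.
> 3. Set $J'=\lceil(t_1+2n^4+2GB)/\alpha\rceil$ and $m'=\lceil2\nu^2\alpha^{-2}\ln(2\nu/\delta)\rceil$.
> 4. In each of $m'$ consecutive intervals of $n^4+J'$ steps:
>    - (a) choose a conflict uniformly;
>    - (b) among the last $J'$ times of the interval, choose uniformly a time $t$ with $t\bmod K\in D$;
>    - (c) walk so that the two candidates have different outputs at time $t$, and give a vote in this conflict to the one that agrees with the observation;
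>    - (d) complete the interval with arbitrary moves.
> 5. Output, with its current state, any candidate that has a strict majority in each of its conflicts. If there is none, report failure.

*Figure 3: Procedure Select.*

A product has at most $n^2$ states. Hence each walk in Step 1 has length less than $n^2$, and Step 4(c) is possible by Fact 2.1.

### 6.3 Bounding the Error and the Running Time

Condition on the history up to time $t_1$, and suppose that a true candidate exists. Fix one, and fix one of its conflicts. By Theorem 3, the number of times available in Step 4(b) is at least
$$|D|\lfloor J'/K\rfloor\ge\frac{J'-n^2}{G}.$$

Let $Y_i=1$ if interval $i$ gives a vote in this conflict to the true candidate, let $Y_i=-1$ if it gives one to its opponent, and let $Y_i=0$ otherwise. The opponent receives the vote exactly when this conflict is chosen and $e_t=1$. The sets of available times do not depend on the learner's moves after $t_1$. The variables $Y_i$ are therefore independent.

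Let $Z$ be the number of errors during Step 4. Then
$$\mathbb E\sum_iY_i\ge\frac1\nu\left(m'-\frac{2GZ}{J'-n^2}\right).$$
We have $Z\le\beta(t_1+m'(n^4+J'))+B$. By the choice of $J'$,
$$GZ\le m'\left[\left(\tfrac12-\alpha\right)J'+\frac{t_1+n^4+2GB}{2}\right]\le m'\,\frac{(1-\alpha)J'-n^4}{2}\le\frac{1-\alpha}{2}\,m'(J'-n^2).$$
Thus $\mathbb E\sum_iY_i\ge\alpha m'/\nu$, and Hoeffding's inequality gives
$$\Pr\Big[\sum_iY_i\le0\Big]\le\exp\left(-\frac{\alpha^2m'}{2\nu^2}\right)\le\frac\delta{2\nu}.$$

With probability at least $1-\delta/2$, the true candidate therefore wins all its conflicts. Step 5 then outputs either this candidate or one that is not in conflict with it. In the latter case the two lie in a terminal component with $D=\emptyset$, so their current states are equivalent. The output is correct in both cases.

There are at most $nR$ candidates, so $\nu$, $t_1$, $J'$ and $m'$ are polynomially bounded. Class membership, terminal components, periods and the required walks are all computable in polynomial time. We arrive at the counterpart of Theorem 1.

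**Theorem 5.** *Let $G=d\,\kappa(n/d)$ for the class $\mathcal A(n,d)$, and $G=2\kappa(\Delta)$ for the class $\mathcal T(n,\Delta)$. Suppose $\beta\le(1/2-\alpha)/G$ with $\alpha>0$. For every target in the given class with cover time at most $C$, and every $(\beta,B)$-bounded pattern, List-Learn followed by Select outputs a correct hypothesis with probability at least $1-\delta$. The running time is polynomial in $n$, $C$, $\Delta$, $B$, $1/\alpha$ and $\log(1/\delta)$.*

**Remark (learning with a reset).** Suppose the learner may spend a step returning to $q_0$. In Read, take $d=1$ and replace $a,b,g$ by runs of resets of the same lengths. These return to $q_0$ with certainty, so Theorem 4 holds for every period and every $\beta\le1/2-\alpha$.

In Select, regard each state of each listed automaton as a candidate for $q_0$. Omit Step 1, and let the conflicts be the inequivalent pairs. Such a pair has a separating string of length less than $n^2$. By resetting until the right moment, the learner can finish that string at any of the last $J'$ times of an interval. The analysis of Section 6.3 then applies with $G=1$. Thus the threshold drops below 1/2 only because the reset is absent.

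## A Proof of Lemma 5.1

Let $P$ be the transition operator of the uniform random walk on $M$, and let $\pi$ be its stationary distribution. Write $\|f\|^2=\sum_x\pi(x)f(x)^2$. Expected hitting times are at most $2C$, so expected return times are at most $2C+1$. Hence $\pi(x)\ge1/(3C)$ for all $x$.

Call $f:Q\to\mathbb R$ *balanced* if its $\pi$-mean on each cyclic class is zero. By stationarity, $P$ maps balanced functions to balanced functions. We first show that $P^{n^2}$ contracts them.

Let $f$ be balanced, and put $f_i=P^if$ and $\ell=n^2$. Stationarity gives
$$\|f_i\|^2-\|f_{i+1}\|^2=\sum_x\frac{\pi(x)}\Delta\sum_\sigma\big(f_i(x\sigma)-f_{i+1}(x)\big)^2.$$
In particular the norms do not increase, and on every edge
$$\big(f_i(x\sigma)-f_{i+1}(x)\big)^2\le3C\Delta\big(\|f_i\|^2-\|f_{i+1}\|^2\big).$$
Take any walk of length $\ell$ from a state $x$ to a state $y$. Telescoping along it and applying the Cauchy–Schwarz inequality, we get
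$$\big(f(y)-f_\ell(x)\big)^2\le3C\Delta\ell\,\big(\|f\|^2-\|f_\ell\|^2\big).\tag{3}$$

By Fact 2.1, for each cyclic class there is a single $x$ for which (3) holds for all $y$ in that class. As $f$ has mean zero on the class, its mean square there is at most its mean square distance from the constant $f_\ell(x)$. Averaging over the classes shows that $\|f\|^2$ is at most the right side of (3). Equivalently,
$$\|P^{n^2}f\|^2\le\left(1-\frac1{3C\Delta n^2}\right)\|f\|^2.$$
For $t\ge\theta$ it follows that $\|P^tf\|^2\le\|f\|^2/(108C^3)$.

Now let $K$ be the period of $M$ and $Y$ the cyclic class of $q$, so that $\pi(Y)=1/K$. The function
$$f=\mathbf 1_{\{q\}}-K\pi(q)\mathbf 1_Y$$
is balanced and has $\|f\|\le1$. Since $K$ divides $|u|+t$, every walk of length $t$ from $qu$ ends in $Y$. Therefore
$$\big|\Pr[qug=q]-K\pi(q)\big|=|(P^tf)(qu)|\le\sqrt{3C}\,\|P^tf\|\le\frac1{6C}.$$
As $K\pi(q)\ge1/(3C)$, the lemma follows. ∎
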